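\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}[1]{\mathbf{P}\{#1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\exc}{\operatorname{ex}}

\title{Reusing a Locking Key:\\ Metric Uncertainty Relations for Tensor Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locking scheme uses a short key to encode a random message in a quantum state, so that any measurement made without the key leaves the message almost uniform. The schemes of Fawzi, Hayden and Sen protect one message, and their composition result spends a fresh key on each further message.

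We show that a key of length polylogarithmic in the number of messages is enough. The messages are independent, uniformly random $n$-bit strings, and each is encoded separately by the same map. The adversary makes an arbitrary joint measurement on all the ciphertexts before learning the key or any message. For $m$ messages and total error $\e<1/2$, let $\lambda=\log(m/\e)$ and fix $\delta>0$. We give an efficient scheme with $O(\lambda^2\log\lambda+\log n)$ key bits whose ciphertexts consist of $(2+\delta)n+O(\lambda)$ unentangled qubits. A further factor of $\log n$ in the key reduces the ciphertext to $n+O(\lambda+\log\log n)$ qubits, now entangled. Non-explicitly, $O(\lambda)$ key bits suffice with ciphertexts of $(1+\delta)n+\mathrm{poly}(m/\e)$ qubits.

In the other direction, separate encoding requires $\min\{n,\lambda\}-1$ key bits, and a scheme built from unitaries with a $\kappa$-bit key must add at least $\log(m/(\kappa+2))-4$ qubits to each message. The schemes come from small families of unitaries $U_k$ whose tensor powers $U_k^{\otimes m}$ satisfy a metric uncertainty relation.
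\end{abstract}

\section{Introduction}

An uncertainty relation says that no state gives predictable outcomes for all the measurements in some family. For instance, if $u$ qubits are measured in one of two mutually unbiased bases, the outcome distributions $p_0,p_1$ satisfy
\begin{equation}\label{eq:mu}
\tfrac12\big(\mathbf H(p_0)+\mathbf H(p_1)\big)\ge u/2
\end{equation}
whatever the state \cite{MU88}. Read backwards, such a relation is a form of encryption. Alice writes a random message in a basis chosen by a secret key, and an eavesdropper who measures without the key misses far more bits than the key contains. This is \emph{information locking} \cite{DHLST04,HLSW04}.

Fawzi, Hayden and Sen \cite{FHS13} obtained a very strong form of this effect from \emph{metric} uncertainty relations, which require part of the outcome to be close to uniform. They lock an $n$-bit message with error $\e$ using $O(\log(1/\e))$ key bits, or $O(\log(n/\e))$ key bits if the scheme must be efficient.

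Suppose now that Alice has $m$ messages. She could lock their concatenation, but then the messages have to be encoded and decoded together. If each message is to have its own ciphertext, the parallel composition result of \cite{FHS13} applies, and it uses $m$ independent keys. Can she use the same key every time?

The difficulty is that an uncertainty relation concerns a state chosen \emph{before} the key. When several entangled blocks are measured with a common key, the outcomes on some blocks can steer another block into a state that depends on the key. This does happen. If the unitaries $U_k$ are real, then $U_k\otimes U_k$ fixes a maximally entangled state, and the two outcomes agree for every $k$. The explicit scheme of \cite{FHS13} built from Hadamard gates and permutations therefore stops being a locking scheme at its second use (Appendix~\ref{app:real}). The union bound used for random unitaries does not carry over either: the state space has dimension exponential in $m$, while the amount of randomness in the unitaries stays the same.

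\subsection{Our results}

We construct families $\{U_k\}$ such that $\{U_k^{\otimes m}\}$ satisfies a metric uncertainty relation, with a key whose length is polylogarithmic in $m$ (Theorem~\ref{thm:main}). They give locking schemes in which a key can be used $m$ times, with no counter, no key update and no feedback from the receiver (Corollary~\ref{cor:locking}). Security has the same meaning as in \cite{FHS13}: after \emph{every} outcome of \emph{every} joint measurement, the whole list of messages is $\e$-close to uniform. The parameters are in Table~\ref{tbl}. For example, for large $n$, a key shorter than one $n$-bit message locks $2^{n^{0.49}}$ random messages, each efficiently encoded in $n+o(n)$ qubits.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Total key (bits) & Qubits per message & Efficient\\ \hline\hline
\cite{FHS13}, independent keys & $O(m\lambda)$ & $n+O(\lambda)$ & no\\ \hline
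\cite{FHS13}, independent keys & $O(m(\lambda+\log n))$ & $(4+\delta)n+O(\lambda)$ & yes\\ \hline\hline
Theorem \ref{thm:main}(1) & $O(\lambda)$ & $(1+\delta)n+\mathrm{poly}(m/\e)$ & no\\ \hline
Theorem \ref{thm:main}(2) & $O(\lambda^2\log\lambda+\log n)$ & $(2+\delta)n+O(\lambda)$ & yes\\ \hline
Theorem \ref{thm:main}(3) & $O((\lambda^2\log\lambda+\log n)\log n)$ & $n+O(\lambda+\log\log n)$ & yes\\ \hline
\end{tabular}
\caption{Locking $m$ independent uniform $n$-bit messages, encoded separately, with total error $\e$. Here $\lambda=\log(m/\e)$, and constants may depend on $\delta$. Efficient means polynomial in $n$ and $\lambda$ per message.}
\label{tbl}
\end{table}

Two lower bounds limit further improvement. When $n\ge\lambda$, the key of Theorem~\ref{thm:main}(1) is optimal up to a constant factor (Proposition~\ref{prop:key}). A scheme built from unitaries with a key of $m^{o(1)}$ bits needs $(1-o(1))\log m$ extra qubits per message (Proposition~\ref{prop:expansion}), so the logarithmic dependence on $m$ of the overhead in Theorem~\ref{thm:main}(3) is necessary. We do not meet both bounds with a single scheme, and the keys of our efficient schemes are roughly quadratic in the lower bound.

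The explicit construction prevents steering by ignoring a small, key-dependent part of each block. For any chosen block $i$, the keys can then be grouped so that, within a group, the measurements on block $i$ are highly incompatible, while those on every other block are parts of \emph{one} measurement. Performing that measurement cannot steer block $i$ according to which key of the group was drawn. The point is that a short key admits such a grouping for all $m$ choices of $i$.

The construction with the optimal key uses a different fact. Measure all $m$ blocks in the same basis, taken from a mutually unbiased family. If the blocks are large compared with $m$, then \emph{every subset} of the blocks has min-entropy rate almost $1/2$, outside events whose probabilities sum to at most $2m$ over the bases (Lemma~\ref{lem:dense}). A union bound over subsets would give $2^m$ in place of $2m$.

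\subsection{Related work}

The closest result is the parallel composition of \cite[Proposition 2.4]{FHS13}. Other work on the key length or the circuits used for locking, such as \cite{DFHL,Ada17,HKL}, treats a single encoded message. Lupo and Lloyd \cite{LL14} consider many uses of a channel. Their protocols consume key at a positive rate and replenish it from the messages, assuming that the eavesdropper's quantum memory has a bounded lifetime. Key recycling schemes \cite{DPS05,FS17} give stronger secrecy, but keep the key only after the receiver has checked that the ciphertext was undisturbed. Our eavesdropper may keep all the ciphertexts and measure them together. We know of no earlier scheme that meets the definition of \cite{FHS13} for $m$ separately encoded messages with $o(m)$ key bits.

Several of our tools are borrowed. Following unbiased bases by a permutation extractor, and iterating, is the method of \cite{FHS13}, which goes back to Indyk \cite{Ind07}. The link between joint measurability and the absence of steering is studied in \cite{QVB14,UMG14}. Lemma~\ref{lem:patterns} adapts the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLN02} and Goel, Kapralov and Khanna \cite{GKK12}. Lemma~\ref{lem:rows} is a variant of the relation of Damg{\aa}rd et al.\ \cite{DFRSS07}, and sharing a seed among blocks is standard block-source extraction \cite{CG88,NZ96}. The overlap estimate in Lemma~\ref{lem:dense} is of the kind used for monogamy games \cite{TFKW13}, and the notion of a dense source comes from \cite{GLMWZ16}. Lemma~\ref{lem:distributed} is a short-seed version of the distributed leftover hash lemma \cite{Wul07}, using ideas related to conductors and prefix extractors \cite{CRVW02,Zim17}.

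\subsection{Notation and basic facts}

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is in base two. Throughout, $m\ge2$ and $0<\e<1/2$. The first $i$ entries of a string or tuple $x$ are denoted $x_{<i}$. A random variable has min-entropy at least $\ell$ if it takes no value with probability above $2^{-\ell}$. The norm $\|\cdot\|$ is the operator norm.

Let $\Delta$ be the total variation distance and put
\[
d(Z|W)=\sum_w \pr{W=w}\,\Delta(p_{Z|W=w},\unif).
\]
Convexity and the triangle inequality give
\begin{equation}\label{eq:chain}
d(Z|f(W))\le d(Z|W),\qquad d(Z_0,\dots,Z_{m-1}|W)\le\sum_{i\in[m]} d(Z_i|W,Z_{<i}).
\end{equation}

\section{Uncertainty relations}

\paragraph{Outline of the section}
Section~\ref{sec:background} recalls what we need from \cite{FHS13}. Section~\ref{sec:blocks} defines uncertainty relations for many blocks and gives two reductions. The non-explicit and explicit constructions are in Sections~\ref{sec:existence} and~\ref{sec:explicit}, and Section~\ref{sec:powers} derives the relations for tensor powers.

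\subsection{Background}\label{sec:background}

Let $U_0,\dots,U_{t-1}$ be unitaries on $A\otimes B$. Fix a state, draw $K\in[t]$ uniformly, apply $U_K$ and measure $A$ in the computational basis, with outcome $Z$. The unitaries satisfy an \emph{$\e$-metric uncertainty relation on $A$} if $d(Z|K)\le\e$ for every pure state. By convexity the same then holds for mixed states.

\begin{theorem}[{\cite[Theorem 2.5]{FHS13}}]\label{thm:haar}
There is a constant $c_0$ such that, whenever $\dim B\ge9/\e^2$ and $t>c_0\e^{-2}\ln(9/\e)$, some $t$ unitaries on $A\otimes B$ satisfy an $\e$-metric uncertainty relation on $A$.
\end{theorem}

A family $\{P_s\}$ of permutations of $\{0,1\}^N$ \emph{extracts $k$ bits from min-entropy $\ell$ with error $\eta$} if $d(P_S(X)_{<k}|S)\le\eta$ for every $X$ of min-entropy at least $\ell$ and an independent uniform seed $S$.

\begin{theorem}[{\cite[Theorem 2.14]{FHS13}, based on \cite{GUV09}}]\label{thm:ext}
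For every constant $\gamma\in(0,1)$ there is $c_1$ with the following property. For $\eta\in(0,1/2)$ and $c_1\log(N/\eta)\le\ell\le N$, an explicit family of permutations of $\{0,1\}^N$ with seed length $O(\log(N/\eta))$ extracts $\lfloor(1-\gamma)\ell\rfloor$ bits from min-entropy $\ell$ with error $\eta$. The permutations and their inverses are computable in polynomial time.
\end{theorem}

\subsection{Metric uncertainty relations for many blocks}\label{sec:blocks}

It is convenient at first to let the unitary depend on the position of the block.

\begin{definition}[Relation for $m$ blocks]
Let $A\otimes B$ consist of $N$ qubits, $n$ of them in $A$. An \emph{$(m,\e)$-relation from $N$ to $n$ qubits with $t$ keys} is a family of unitaries $U_{k,i}$ on $A\otimes B$, for $k\in[t]$ and $i\in[m]$, such that the $t$ unitaries
\[
U_{k,0}\otimes\dots\otimes U_{k,m-1}
\]
satisfy an $\e$-metric uncertainty relation on $A^{\otimes m}$. It is \emph{stateless} if $U_{k,i}=U_k$ does not depend on $i$.
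\end{definition}

We write $Z=(Z_0,\dots,Z_{m-1})$ for the outcomes. A relation remains valid if we move qubits from $A$ to $B$, add idle qubits to $B$, or drop some blocks.

The dependence on $i$ can be removed cheaply. Each block reads its position from a small extra register, measured so that no state can make two positions likely to coincide.

\begin{lemma}[Removing the positions]\label{lem:stateless}
Let $r=\lceil\log_{3/2}(m^2/\e)\rceil$. A $(2^r,\e/2)$-relation from $N$ to $n$ qubits with $t$ keys yields a stateless $(m,\e)$-relation from $N+r$ to $n$ qubits with $3^rt$ keys.
\end{lemma}
\begin{proof}
Add an $r$-qubit label register to $B$. For $g\in[3]^r$, let $G_g$ be a product of single-qubit unitaries whose $j$th factor maps the eigenbasis of $\sigma_x$, $\sigma_y$ or $\sigma_z$, according to $g_j$, to the computational basis. Define
\[
U_{(k,g)}=\Big(\sum_{\nu\in[2^r]}\proj{\nu}\otimes U_{k,\nu}\Big)(G_g\otimes I).
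\]
The law of $Z$ is unchanged if the labels are measured just after $G_g$. For two given blocks, the projector onto equal labels, averaged over $g$, is the $r$th tensor power of
\[
\frac13\sum_{P\in\{\sigma_x,\sigma_y,\sigma_z\}}\frac{I+P\otimes P}{2}=\frac{I+\mathrm{SWAP}}{3}.
\]
This operator has norm $2/3$. Hence, in any state, two of the $m$ labels coincide with probability at most $\binom m2(2/3)^r\le\e/2$.

Condition on $g$ and on the labels. The state of the remaining qubits does not depend on $k$. If the labels are distinct, the given relation, restricted to these $m$ positions, bounds the average distance from uniform by $\e/2$. The lemma follows from the first inequality in \eqref{eq:chain}.
\end{proof}

The iteration used in \cite[Theorem 2.16]{FHS13} preserves the product structure, so any constant output rate can be amplified.

\begin{lemma}[Iteration]\label{lem:iterate}
Let $n,q,h$ be positive integers with $h\ge\log_{4/3}(1+n/q)$. Suppose that for every $N$ with $q\le N\le n+q$ there is an $(m,\e_0)$-relation from $N$ to $\lceil N/4\rceil$ qubits with at most $t$ keys. Then there is an $(m,h\e_0)$-relation from $n+q$ to $n$ qubits with at most $t^h$ keys.
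\end{lemma}
\begin{proof}
Proceed in stages with independent keys. If $N>q$ qubits of each block have not yet been output, apply the relation to them and output $\min\{\lceil N/4\rceil,N-q\}$ qubits. At least $q$ and at most $\max\{3N/4,q\}$ qubits remain, so after at most $h$ stages exactly $q$ remain.

Outputs are not touched again and can be measured at once. Given the earlier keys and outcomes, the state entering a stage does not depend on that stage's key. By \eqref{eq:chain}, each stage adds at most $\e_0$ to the error.
\end{proof}

\subsection{Metric uncertainty relations for many blocks: existence}\label{sec:existence}

\begin{theorem}[Polynomially many keys]\label{thm:existence}
There is an absolute constant $c$ such that, for every $N\ge(m/\e)^c$, there is an $(m,\e)$-relation from $N$ to $\lceil N/4\rceil$ qubits with at most $(m/\e)^c$ keys.
\end{theorem}

The proof has three ingredients. The first is a relation with few keys but a very low rate, which we will use only to produce short seeds. It also shows in the simplest form how ignoring part of a block prevents steering.

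\begin{lemma}[A relation of low rate]\label{lem:slots}
Let $q\ge m$ be a prime power, and let unitaries $\{U_\beta\}_{\beta\in\mathbb F_q}$ on $N$ qubits satisfy an $\e_0$-metric uncertainty relation on $n$ of them. Then there is an $(m,m\e_0)$-relation from $qN$ to $n$ qubits with $q^2$ keys.
\end{lemma}
\begin{proof}
Identify the positions with distinct elements of $\mathbb F_q$. Divide each block into $q$ slots of $N$ qubits, indexed by $\mathbb F_q$. The key is $K=(\alpha,\beta)\in\mathbb F_q^2$. In block $i$, move slot $\alpha+i\beta$ to the front, apply $U_\beta$ to it, and take its $n$ output qubits.

Fix $i$ and put $v=\alpha+i\beta$, which is independent of $\beta$. Block $j\ne i$ uses slot $v+(j-i)\beta$, and for fixed $v$ these slots are distinct for distinct $\beta$. So, knowing only $v$, we can apply $U_{\beta'}$ to slot $v+(j-i)\beta'$ of block $j$ and measure it, simultaneously for all $j\ne i$ and all $\beta'$. Call the list of outcomes $W$. Each $Z_j$ with $j\ne i$ can be read from $(W,\beta)$. The additional measurements act on ignored slots, so they do not change the law of $(K,Z)$.

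Given $(v,W)$, the variable $\beta$ is still uniform and the state of slot $v$ of block $i$ does not depend on it. Thus $d(Z_i|K,Z_{<i})\le d(Z_i|v,W,\beta)\le\e_0$. Now sum over $i$ using \eqref{eq:chain}.
\end{proof}

The second ingredient supplies entropy at a constant rate. A \emph{cylinder} in $(\{0,1\}^N)^m$ is a set $\{x:x_S=z\}$ with nonempty support $S\subseteq[m]$. A nonnegative measure is \emph{$a$-dense} if every cylinder with support $S$ has measure at most $2^{-a|S|}$.

\begin{lemma}[Uncertainty on all subsets]\label{lem:dense}
Take $t_1$ mutually unbiased bases of $N$ qubits, and let $0<a\le N/2-2m-\log t_1$. For any state of $m$ blocks of $N$ qubits, let $p_j$ be the outcome distribution when every block is measured in basis $j$. Then there are $a$-dense measures $\mu_j\le p_j$ of total mass $1-\xi_j$ with
\[
\sum_{j\in[t_1]}\xi_j\le2m.
\]
\end{lemma}
\begin{proof}
Give a cylinder with support $S$ the weight $2^{-a|S|}$. Start from $p_j$. As long as some cylinder has remaining mass greater than its weight, delete all the mass in that cylinder. This process stops at an $a$-dense measure $\mu_j$. The deleted masses add up to at most $1$, so the chosen cylinders have total weight at most $1$. Their union $R_j$ satisfies $p_j(R_j)=\xi_j$.

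Let $\mathcal F_j$ be a family of cylinders covering $R_j$ with the least possible total weight. We claim that, for $\emptyset\ne T\subseteq S$,
\begin{equation}\label{eq:codegree}
\text{at most $2^{a|T|}$ cylinders of $\mathcal F_j$ have support $S$ and given values on $S\setminus T$.}
\end{equation}
For $T=S$ this holds because the total weight is at most $1$. For $T\ne S$, a larger number of such cylinders could be replaced by one cylinder with support $S\setminus T$, which would lower the weight.

Let $Q_{j,S}$ be the projector, diagonal in basis $j$, onto the union of the cylinders of $\mathcal F_j$ with support $S$. Suppose that $j\ne j'$ and $T=S\cap S'\neq\emptyset$. The sets $S\setminus T$ and $S'\setminus T$ are disjoint. Using basis $j$ on the first and basis $j'$ on the second, and omitting identity factors, we get
\[
Q_{j,S}Q_{j',S'}=\sum_{z,z'}\proj{z}^{S\setminus T}\otimes\proj{z'}^{S'\setminus T}\otimes F_zF'_{z'}.
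\]
By \eqref{eq:codegree}, $F_z$ and $F'_{z'}$ are projectors on the blocks in $T$, each onto at most $2^{a|T|}$ vectors of its own basis. Vectors of the two bases have overlap $2^{-N|T|/2}$. Bounding $\|F_zF'_{z'}\|$ by the Hilbert--Schmidt norm gives
\[
\|Q_{j,S}Q_{j',S'}\|\le2^{(a-N/2)|T|}\le 4^{-m}/t_1.
\]

For $i\in[m]$, let $\Pi_{j,i}$ be the projector, in basis $j$, onto the union of the cylinders of $\mathcal F_j$ whose support contains $i$. It is a sum over $S\ni i$ of projectors $\widetilde Q_{j,S}\le Q_{j,S}$. Therefore $\|\Pi_{j,i}\Pi_{j',i}\|\le1/t_1$ for $j\ne j'$. The operator $\sum_j\Pi_{j,i}$ has the same norm as the block matrix $(\Pi_{j,i}\Pi_{j',i})_{j,j'}$, so
\[
\Big\|\sum_j\Pi_{j,i}\Big\|\le\max_j\sum_{j'}\|\Pi_{j,i}\Pi_{j',i}\|\le2.
\]
Finally, $\xi_j$ is at most the expectation of $\sum_i\Pi_{j,i}$ in the given state. Summing over $j$ proves the lemma.
\end{proof}

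The third ingredient extracts from a dense source block by block, with independent short seeds. It is proved in Appendix~\ref{app:distributed}.

\begin{lemma}[Extraction from dense sources]\label{lem:distributed}
Let $\omega=2m+7+\lceil2\log(1/\e)\rceil$ and $g=(m+1)(\omega+1)$. Let $N,\ell$ be positive integers with $\ell+g\le N$. There are permutations $P_s$ of $\{0,1\}^N$, with seeds $s$ of $\lceil\log N\rceil+\omega$ bits, that have the following property. Suppose that the law of $X=(X_0,\dots,X_{m-1})$ dominates an $(\ell+g)$-dense measure of mass $1-\xi$, and that $S=(S_0,\dots,S_{m-1})$ is uniform and independent of $X$. Then the outputs $Z_i=P_{S_i}(X_i)_{<\ell}$ satisfy $d(Z|S)\le\xi+\e/4$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Split each block into a main register of $N_1=\lceil3N/4\rceil$ qubits and an auxiliary register. Put $\ell=\lceil N/4\rceil$ and $t_1=\lceil4m/\e\rceil$. With $\omega,g$ as in Lemma~\ref{lem:distributed}, put $\sigma=\lceil\log N_1\rceil+\omega$. If $c$ is large, then
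\[
\ell+g\le N_1/2-2m-\log t_1.
\]
In particular $t_1\le2^{N_1}$, so the main register has $t_1$ mutually unbiased bases \cite{WF89}.

Apply Theorem~\ref{thm:haar} with error $\e/(4m)$, with $\sigma$ output qubits, and with a number of unitaries $q=(m/\e)^{O(1)}$ that is a power of two and at least $m$. Lemma~\ref{lem:slots} turns this into an $(m,\e/4)$-relation with $q^2$ keys and $\sigma$ output qubits. It acts on $(m/\e)^{O(1)}\log N$ qubits, which fit in the auxiliary register if $c$ is large.

The key consists of $J\in[t_1]$ and a key $K'$ of this auxiliary relation. In each block, rotate basis $J$ of the main register to the computational basis, and apply the auxiliary relation to the other register. Then apply $\ket x\ket s\mapsto\ket{P_s(x)}\ket s$, where $x$ is the main register, $s$ is the auxiliary output, and $P_s$ comes from Lemma~\ref{lem:distributed}. Output the first $\ell$ qubits of the main register. There are $t_1q^2=(m/\e)^{O(1)}$ keys.

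The last step permutes the computational basis, so we may measure before it. Let $X$ be the outcomes on the main registers and $S$ the auxiliary outputs. Given $(J,X)$, the state of the auxiliary registers does not depend on $K'$. Hence $d(S|J,K',X)\le\e/4$, and at this cost we may replace $S$ by independent uniform seeds. Lemmas~\ref{lem:dense} and~\ref{lem:distributed} then give
\[
d(Z|J,K')\le\frac\e4+\frac{2m}{t_1}+\frac\e4\le\e.\qedhere
\]
\end{proof}

\subsection{Metric uncertainty relations for many blocks: explicit construction}\label{sec:explicit}

Theorem~\ref{thm:existence} needs blocks of size polynomial in $m$. To reach blocks of size $O(\log(m/\e))$, we return to the idea of Lemma~\ref{lem:slots} and arrange to ignore only a small fraction of each block.

A \emph{pattern} of width $w$ is a string in $\{0,1,*\}^w$ with exactly one star. It describes a measurement of $w$ cells of qubits: $0$ stands for the computational basis, $1$ for the Hadamard basis, and the starred cell is ignored. Two patterns are \emph{compatible} if they agree wherever neither has a star. They are \emph{opposite} if they have the star in the same place and differ everywhere else.

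\begin{lemma}[Patterns from a short seed]\label{lem:patterns}
Fix $w\ge2$. There are a set $Y$ with $\log|Y|=O(\log m\cdot\log\log(2m))$, maps $\pi_i$ from $Y$ to patterns of width $w$, and involutions $\tau_i$ of $Y$ without fixed points, for $i\in[m]$, such that for all $y\in Y$:
\begin{enumerate}
\item $\pi_i(y)$ and $\pi_i(\tau_i(y))$ are opposite;
\item $\pi_j(y)$ and $\pi_j(\tau_i(y))$ are compatible for every $j\ne i$.
\end{enumerate}
The pattern $\pi_i(y)$ is computable in time polynomial in $\log m$.
\end{lemma}
\begin{proof}
First arrange $2w$ patterns in a cycle. For $e\in[w]$ let
\[
\Gamma(e)=1^e*0^{w-1-e},\qquad \Gamma(w+e)=0^e*1^{w-1-e},
\]
and read the argument of $\Gamma$ modulo $2w$. For $w=3$ the cycle is
\[
{*}00,\quad 1{*}0,\quad 11{*},\quad {*}11,\quad 0{*}1,\quad 00{*}.
\]
For every integer $h$, the patterns $\Gamma(h)$ and $\Gamma(h+1)$ are compatible, while $\Gamma(h)$ and $\Gamma(h+w)$ are opposite.

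Naor and Naor \cite{NN93} construct, in time polynomial in $\log m$, a $(1/w)$-biased multiset of $R=O(\log m)$ points in $\{0,1\}^{\lceil\log m\rceil}$. Evaluating characters at these points gives vectors $c_0,\dots,c_{m-1}\in\{\pm1\}^R$ with $|\langle c_i,c_j\rangle|\le R/w$ for $i\ne j$. Set $Y=\mathbb Z_{2R}^R$ and
\[
\pi_i(y)=\Gamma\Big(\Big\lfloor\frac wR\langle c_i,y\rangle\Big\rfloor\Big),\qquad
\tau_i(y)=\begin{cases}y+c_i&\text{if the first coordinate of $y$ is even,}\\ y-c_i&\text{otherwise.}\end{cases}
\]
The pattern is well defined, because changing $\langle c_i,y\rangle$ by $2R$ changes the argument of $\Gamma$ by $2w$. The map $\tau_i$ flips the parity of the first coordinate, so it is an involution without fixed points.

Replacing $y$ by $\tau_i(y)$ changes $\frac wR\langle c_j,y\rangle$, modulo $2w$, by exactly $\pm w$ when $j=i$ and by at most $1$ in absolute value when $j\neq i$. The same is then true of its integer part. This proves both properties.
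\end{proof}

Opposite patterns describe mutually unbiased bases of the unstarred cells. The next lemma turns independent choices between such bases into min-entropy. Its error does not depend on the size of the rows.

\begin{lemma}[Min-entropy from independent rows]\label{lem:rows}
Consider any state of $b$ rows of $u$ qubits, and fix two mutually unbiased bases for each row. Let a uniform $\beta\in\{0,1\}^b$ select a basis in each row, and let $X$ be the outcome, with conditional law $p(\cdot|\beta)$. For $\gamma\in(0,1/2)$,
\[
\pr{p(X|\beta)>2^{-(1/2-\gamma)bu}}\le e^{-\gamma^2b/20}.
\]
\end{lemma}
\begin{proof}
Measure the rows in order. Then $-\log p(X|\beta)=u\sum_\rho D_\rho$, where
\[
D_\rho=-\tfrac1u\log p(X_\rho|X_{<\rho},\beta_0,\dots,\beta_\rho)\ge0.
\]
Condition on $(X_{<\rho},\beta_{<\rho})$. By \eqref{eq:mu}, which also holds for mixed states, $\E D_\rho\ge1/2$. There are $2^u$ outcomes, so $\pr{uD_\rho>u+s}\le2^{-s}$ for $s\ge0$. It follows that $(\E D_\rho^2)^{1/2}\le1+\sqrt2/(u\ln2)$, and so $\E D_\rho^2\le10$.

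Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional expectation of $e^{-\theta D_\rho}$ is at most $e^{-\theta/2+5\theta^2}$ for $\theta\ge0$. Markov's inequality now bounds the probability that $\sum_\rho D_\rho<(1/2-\gamma)b$ by $e^{b(5\theta^2-\theta\gamma)}$. Take $\theta=\gamma/10$.
\end{proof}

\begin{theorem}[Explicit relations for small blocks]\label{thm:explicit}
For every $\delta\in(0,1/2)$ there is $C$ such that, for every $N\ge C\log(m/\e)$, there is an $(m,\e)$-relation from $N$ to $\lceil(1/2-\delta)N\rceil$ qubits with key length
\[
\log t\le C\big(\log(m/\e)\cdot\log m\cdot\log\log(2m)+\log N\big).
\]
Each $U_{k,i}$ applies Hadamard gates to some qubits and then permutes the computational basis. Given $k$ and $i$, this set of qubits, the permutation and its inverse are computable in time polynomial in $N$.
\end{theorem}
\begin{proof}
Put $n=\lceil(1/2-\delta)N\rceil$ and
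\[
\gamma=\delta/4,\qquad w=\lceil1/\gamma\rceil,\qquad b=\lceil20\gamma^{-2}\ln(2m/\e)\rceil,\qquad L=\lfloor N/(bw)\rfloor.
\]
Let $N'=b(w-1)L$ and $\ell=(1/2-\gamma)N'$. If $C$ is large, then $bw\le\gamma N$, so $N'\ge(1-2\gamma)N$ and
\[
(1-\gamma)\ell\ge(1/2-5\gamma/2)N\ge n.
\]
For large $C$ we also have $\ell\ge c_1\log(2mN'/\e)$. Theorem~\ref{thm:ext} therefore gives permutations $P_s$ of $\{0,1\}^{N'}$ that extract $n$ bits from min-entropy $\ell$ with error $\e/(2m)$.

Arrange $bwL$ qubits of each block in $b$ rows of $w$ cells, with $L$ qubits per cell. The key is $K=(y_0,\dots,y_{b-1},S)$, where each $y_\rho$ lies in the set $Y$ of Lemma~\ref{lem:patterns} and $S$ is an extractor seed. Its length is $b\log|Y|+O(\log(mN/\e))$, as required.

In row $\rho$ of block $i$, apply Hadamard gates to the cells marked $1$ by $\pi_i(y_\rho)$. Then move the $N'$ qubits of the unstarred cells to the front, keeping their order, and apply $P_S$ to them. Output the first $n$ qubits. Thus $Z_i=P_S(X_i)_{<n}$, where $X_i$ is the result of measuring the unstarred cells of block $i$ in the bases given by its patterns.

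We now fix $i$ and bound $d(Z_i|K,Z_{<i})$. Let $G$ be the list of the $b$ unordered pairs $\{y_\rho,\tau_i(y_\rho)\}$. Let $\beta\in\{0,1\}^b$ record which element of each pair is $y_\rho$. Then $G,\beta,S$ are independent, $\beta$ is uniform, and together they determine $K$.

Given $G$, each row of each block $j\ne i$ has at most two possible patterns, and they are compatible. Choose, as a function of $G$, a string in $\{0,1\}^w$ that extends both. Measure all the cells of the row in the bases given by this string. Let $W$ be the outcomes for all rows of all blocks $j\ne i$. Whatever $\beta$ is, we have performed the prescribed measurement on the unstarred cells, together with a measurement on cells that are ignored. So the law of $(K,Z)$ is unchanged, and $Z_{<i}$ is a function of $(G,W,\beta,S)$.

This measurement was chosen using $G$ alone. Given $(G,W)$, the pair $(\beta,S)$ is therefore still uniform, and the state of block $i$ does not depend on it. In block $i$ the two possible patterns of each row are opposite. Hence the unstarred cells are determined by $G$, and $\beta_\rho$ chooses between two mutually unbiased bases of those in row $\rho$. Lemma~\ref{lem:rows} with $u=(w-1)L$ gives
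\[
\pr{p(X_i|G,W,\beta)>2^{-\ell}}\le\e/(2m).
\]
A distribution on $\{0,1\}^{N'}$ whose atoms above $2^{-\ell}$ have total mass $\xi$ is $\xi$-close to one of min-entropy at least $\ell$. Since $S$ is independent of $(G,W,\beta,X_i)$, the extractor property yields
\[
d(Z_i|K,Z_{<i})\le d(Z_i|G,W,\beta,S)\le\frac{\e}{2m}+\frac{\e}{2m}.
\]
Summing over $i$ with \eqref{eq:chain} completes the proof.
\end{proof}

\subsection{Metric uncertainty relations for tensor powers}\label{sec:powers}

\begin{theorem}[Tensor powers]\label{thm:main}
Fix $\delta\in(0,1)$. Let $n,m\ge2$, $\e\in(0,1/2)$ and $\lambda=\log(m/\e)$. For each of the following choices, there are unitaries $U_0,\dots,U_{t-1}$ on $N$ qubits such that $\{U_k^{\otimes m}\}$ satisfies an $\e$-metric uncertainty relation on $A^{\otimes m}$, where $A$ consists of $n$ qubits. The constants may depend on $\delta$.
\begin{enumerate}
\item $\log t=O(\lambda)$ and $N\le(1+\delta)n+\mathrm{poly}(m/\e)$.
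\item $\log t=O(\lambda^2\log\lambda+\log n)$ and $N\le(2+\delta)n+O(\lambda)$.
\item $\log t=O((\lambda^2\log\lambda+\log n)\log n)$ and $N\le n+O(\lambda+\log\log n)$.
\end{enumerate}
In cases 2 and 3, a quantum circuit for $U_k$ can be computed from $k$ in time polynomial in $n$ and $\lambda$. In case 2, $U_k^\dagger$ maps every computational basis state to a product of eigenstates of single-qubit Pauli operators.
\end{theorem}
\begin{proof}
Let $r$ be as in Lemma~\ref{lem:stateless} and $M=2^r$, so that $r\le4\lambda$. That lemma adds $O(\lambda)$ qubits and key bits. It is therefore enough to construct $(M,\e/2)$-relations with the stated parameters.

For case 1, combine Theorem~\ref{thm:existence} and Lemma~\ref{lem:iterate} with
\[
h=\lceil\log_{4/3}(1+1/\delta)\rceil,\qquad\e_0=\e/(2h),\qquad q=\lceil\delta n+(M/\e_0)^c\rceil.
\]

For case 2, apply Theorem~\ref{thm:explicit} with output rate $1/(2+\delta)$ to blocks whose size is the larger of $\lceil(2+\delta)n\rceil$ and $\lceil C\log(2M/\e)\rceil$.

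For case 3, combine Theorem~\ref{thm:explicit}, at output rate $1/4$, and Lemma~\ref{lem:iterate} with
\[
h=\lceil\log_{4/3}(1+n)\rceil,\qquad\e_0=\e/(2h),\qquad q=\lceil C\log(M/\e_0)\rceil=O(\lambda+\log\log n).
\]
Each stage uses $O((\lambda+\log\log n)\lambda\log\lambda+\log n)$ key bits. This is $O(\lambda^2\log\lambda+\log n)$: the claim is immediate if $\log\log n\le\lambda$, and otherwise the first term is $O((\log\log n)^3)$.

In cases 2 and 3, the patterns can be computed reversibly from the label register, used as controls, and then uncomputed. A permutation that is efficiently computable in both directions can be applied in place. This gives the circuits. In case 2, $U_k^\dagger$ first permutes the computational basis, then applies Hadamard gates determined by the classical label, and finally rotates each label qubit. This gives the product form.
\end{proof}

\section{Locking classical information in quantum states}

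\paragraph{Outline of the section}
After recalling the definition of locking, we deduce our schemes in Section~\ref{sec:schemes} and prove the lower bounds in Section~\ref{sec:lower}.

\subsection{Background}

An encoding assigns a state $\cE(x,k)$ to each message $x$ and key $k\in[t]$. Following \cite[Definition 3.1]{FHS13}, it is \emph{$\e$-locking} if two conditions hold. First, for each key, distinct messages have orthogonal encodings. Second, if $X$ and $K$ are uniform and independent, then $\Delta(p_{X|I=\iota},\unif)\le\e$ for every measurement of $\cE(X,K)$ and every possible value $\iota$ of its outcome $I$.

Unitaries $\{U_k\}$ on $A\otimes B$ define the encoding
\begin{equation}\label{eq:encoding}
\cE(x,k)=U_k^\dagger\Big(\proj{x}^A\otimes\frac{I^B}{d_B}\Big)U_k,
\end{equation}
where $d_B=\dim B$. The sender fills $B$ with private random bits. If the unitaries satisfy an $\e$-metric uncertainty relation on $A$, this encoding is $\e$-locking \cite[Theorem 3.3]{FHS13}.

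Locking is weaker than composable secrecy \cite{KRBM07}, and the same is true of our results. In particular, they give no guarantee if some messages become known while the adversary still holds unmeasured ciphertexts.

\subsection{Locking many messages with one key}\label{sec:schemes}

\begin{corollary}[Reusable locking schemes]\label{cor:locking}
For each set of parameters in Theorem~\ref{thm:main}, there is an encoding $\cE$ of $n$-bit messages into $N$ qubits, with $t$ keys, such that
\[
(x_0,\dots,x_{m-1},k)\mapsto\cE(x_0,k)\otimes\dots\otimes\cE(x_{m-1},k)
\]
is $\e$-locking. In cases 2 and 3, one message is encoded or decoded in time polynomial in $n$ and $\lambda$. In case 2, the only quantum operations are preparations and measurements of single qubits in Pauli bases.
\end{corollary}
\begin{proof}
Define $\cE$ by \eqref{eq:encoding}. The displayed encoding is then \eqref{eq:encoding} for the unitaries $U_k^{\otimes m}$, so it is $\e$-locking. In case 2, the receiver measures the label, computes the patterns, measures the unstarred cells, and applies the extractor classically.
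\end{proof}

\begin{remark}
The uncertainty relation bounds $d(Z|K)$, so the messages remain $\e$-close to uniform, on average over the key, if the key is published after the measurement.

The corollary also applies to the pieces of one long message. Cut an $n$-bit random message into pieces of $O(\log(n/\e))$ bits, with a large enough constant, and use case 3. The message is then locked at any fixed rate below $1$, with a key of $\mathrm{polylog}(n/\e)$ bits, by unitaries acting on disjoint groups of $O(\log(n/\e))$ qubits. Each piece can be decoded even if all the others are lost.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

Both bounds allow the encoding to depend on the position of the message. The first extends the key-guessing attack of \cite{FHS13}: the adversary tries a different key on each ciphertext.

\begin{proposition}[Key length]\label{prop:key}
Let $\cE_0,\dots,\cE_{m-1}$ be any encodings of $n$-bit messages with $t$ keys. If $\bigotimes_i\cE_i(x_i,k)$ is $\e$-locking with $\e<1/2$, then
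\[
\log t\ge\min\{n,\log(m/\e)\}-1.
\]
\end{proposition}
\begin{proof}
We may assume that $t\le2^{n-1}$. The orthogonality condition, applied to lists that differ in one position, shows that each $\cE_i$ can be decoded with the key. Let $u=\min\{m,t\}$. For $i\in[u]$, decode ciphertext $i$ as if the key were $i$, and call the result $I_i$.

With probability at least $u/t$, we have $X_i=I_i$ for some $i\in[u]$. By the locking condition, this event has probability at most $u2^{-n}+\e$. Therefore $\e\ge u/(2t)$. Since $\e<1/2$, we must have $u=m$, and so $t\ge m/(2\e)$.
\end{proof}

A single message can be locked with no expansion at all \cite{FHS13}. Reuse makes this impossible for encodings of the form \eqref{eq:encoding}.

\begin{proposition}[Ciphertext length]\label{prop:expansion}
Let each $\cE_i$ have the form \eqref{eq:encoding}, with $d_A=\dim A\ge2$ and $t$ keys. If $\bigotimes_i\cE_i(x_i,k)$ is $\e$-locking with $\e<1/2$, then $m\le16\,d_B\ln(4t)$. In particular,
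\[
\log d_B\ge\log\frac{m}{\log t+2}-4.
\]
\end{proposition}
\begin{proof}
Let $F(p)=\sum_x\sqrt{p(x)\,\unif(x)}$ be the fidelity with the uniform distribution. For a pure state $\psi$ of the $m$ blocks, let $p_k$ be the law of $Z$ under key $k$. If a measurement returns the outcome $\proj\psi$, the conditional law of the messages is $\frac1t\sum_kp_k$. Hence
\[
\frac12\le1-\e\le F\Big(\frac1t\sum_kp_k\Big)\le\frac1{\sqrt t}\sum_kF(p_k).
\]
Choose $\psi$ to be a product of independent Haar-random states. Then $\E F(p_k)=f^m$ for each $k$, where $f$ is the mean fidelity for one block. Each outcome probability for one block has the beta distribution with parameters $d_B$ and $(d_A-1)d_B$. This gives, as in \cite[Appendix A]{FHS13},
\[
f=\frac{\phi(d_B)}{\phi(d_Ad_B)},\qquad\text{where }\phi(x)=\frac{\Gamma(x+1/2)}{\sqrt x\,\Gamma(x)}
\]
and $\Gamma$ now denotes the gamma function. We have $\phi(x)/\phi(x+1)=\sqrt{1-(2x+1)^{-2}}$. Keeping only the factors with $d_B\le x<2d_B$ in the telescoping product gives $f\le e^{-1/(32d_B)}$. Thus $1/2\le\sqrt t\,e^{-m/(32d_B)}$, which is the claim.
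\end{proof}

\section{Conclusion}

For independent random messages, the key needed to lock $m$ separate ciphertexts need not grow linearly with $m$. It is $\Theta(\log(m/\e))$ at rate close to $1$ when the messages are long, and polylogarithmic keys can be achieved efficiently for messages of any length.

The main question left open is whether $O(\log(m/\e))$ key bits and $O(\log(m/\e))$ extra qubits can be achieved together. Our explicit key is a product of two factors. The number of rows is needed to make each block fail with probability $\e/m$, and the seed of each row has to distinguish $m$ positions. We also do not know whether tensor powers of $\mathrm{poly}(m/\e)$ Haar-random unitaries satisfy a metric uncertainty relation when $m$ is large.

\appendix

\section{Extraction from dense sources}\label{app:distributed}

\begin{proof}[Proof of Lemma \ref{lem:distributed}]
Put $\eta=2^{-m-3}\e$, so that $2^{-\omega}\le\eta^2/2$. Let $D=2^{\lceil\log N\rceil+\omega}$ be the number of seeds.

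\medskip\noindent\emph{Choice of the permutations.}
We choose them so that, for every $1\le k\le N-\omega$, they extract $k$ bits from min-entropy $k+\omega$ with error $\eta$. Take $D$ independent uniform permutations. Fix $k$ and let $H=2^{k+\omega}$. By convexity it suffices to consider sources that are uniform on a set $\mathcal X$ of size $H$.

Fix such a set and tests $T_s\subseteq\{0,1\}^k$. Consider the fraction of pairs $(s,x)$, with $x\in\mathcal X$, for which $P_s(x)_{<k}\in T_s$. Hoeffding's bound on the moment generating function holds for sampling without replacement \cite{Hoe63}. So this fraction exceeds its mean by more than $\eta$ with probability at most $e^{-2\eta^2DH}$. The number of choices of $\mathcal X$ and $(T_s)$ is at most $2^{NH+D2^k}\le2^{\eta^2DH}$. The failure probability for this $k$ is thus at most $e^{-\eta^2DH}\le e^{-2NH}<1/N$. A union bound over $k$ gives the required permutations.

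\medskip\noindent\emph{Hashing one block.}
For a nonnegative measure $\nu$, let $\exc_h(\nu)=\sum_v\max\{\nu(v)-2^{-h},0\}$. This is the least mass that must be deleted to make every atom at most $2^{-h}$.

Suppose that $\nu$ is a measure of mass at most $1$ on pairs $(v,x)$, with $x\in\{0,1\}^N$, such that $\nu(v,x)\le2^{-h}$ and the marginal satisfies $\nu(v)\le2^{\ell-h}$. Let $\nu_s$ be its image under $(v,x)\mapsto(v,P_s(x)_{<\ell})$. We claim that
\begin{equation}\label{eq:step}
\E_s\exc_{h-\omega-1}(\nu_s)\le\eta.
\end{equation}
Fix $v$ with $\nu(v)>0$, and let $k=\lfloor h+\log\nu(v)\rfloor-\omega$. Then $k\le\ell-\omega$ and $\nu(v)2^{-k}\le2^{-h+\omega+1}$. If $k\le0$, this value of $v$ contributes no excess. Otherwise, the conditional law of $x$ has min-entropy at least $k+\omega$, so the first $k$ output bits are $\eta$-close to uniform on average over $s$. After we delete mass at most $\eta\nu(v)$ on average, each $k$-bit prefix, and hence each $\ell$-bit output, has mass at most $\nu(v)2^{-k}$. Summing over $v$ proves \eqref{eq:step}.

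\medskip\noindent\emph{Hashing the blocks in turn.}
Let $\mu$ be the dense measure in the statement. For $i\in[m]$ and nonempty $T\subseteq\{i,\dots,m-1\}$, let $\mu_{i,T}$ be the image of $\mu$ under $x\mapsto(z_{<i},x_T)$, where $z_j=P_{s_j}(x_j)_{<\ell}$. It depends on the seeds $s_{<i}$. Put
\[
h_{i,T}=\ell(i+|T|)+g-i(\omega+1).
\]
We prove by induction on $i$ that
\begin{equation}\label{eq:induction}
\E\exc_{h_{i,T}}(\mu_{i,T})\le(2^i-1)\eta.
\end{equation}
For $i=0$, this follows from density.

For the inductive step, let $T\subseteq\{i+1,\dots,m-1\}$ be nonempty and fix $s_{<i}$. View $\mu_{i,T\cup\{i\}}$ as a measure on pairs $(v,x_i)$ with $v=(z_{<i},x_T)$, so that its marginal is $\mu_{i,T}$. Let $h=h_{i,T\cup\{i\}}=h_{i,T}+\ell$. First delete mass to make the atoms at most $2^{-h}$, and then delete more to make the marginal at most $2^{\ell-h}$. By induction, this deletes at most $2(2^i-1)\eta$ on average. Apply \eqref{eq:step} to the remainder with the fresh seed $s_i$. Since $h_{i+1,T}=h-\omega-1$, we obtain \eqref{eq:induction} for $i+1$.

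\medskip\noindent\emph{Uniformity.}
Fix $i\in[m]$ and take $T=\{i\}$. We have $h_{i,\{i\}}\ge\ell(i+1)+2\omega$. Delete the excess from $\mu_{i,\{i\}}$. Then delete the values of $z_{<i}$ whose remaining mass is below $2^{-\ell i-\omega}$, which costs at most $2^{-\omega}\le\eta$. Given any other value, $x_i$ has min-entropy at least $\ell+\omega$, so $z_i$ is $\eta$-close to uniform on average over $s_i$.

It follows that replacing $z_i$ by an independent uniform string changes the image of $\mu$ on $(z_0,\dots,z_i)$ by at most $(2^i+1)\eta$, in half the $\ell_1$ norm and on average over the seeds. Summing over $i$, the image of $\mu$ on $z$ is within $2^{m+1}\eta=\e/4$ of $(1-\xi)\,\unif$ on average. The rest of the law of $X$ has mass $\xi$ and adds at most $\xi$.
\end{proof}

\section{Impossibility of reusing real unitaries}\label{app:real}

The label register of Lemma~\ref{lem:stateless} is the only place where our explicit schemes use complex amplitudes. They cannot be avoided if the same unitary is to be used for every message.

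\begin{proposition}
Let $\cE$ have the form \eqref{eq:encoding}, with $\dim A=2^n$ and every $U_k$ real. If $\cE(x_0,k)\otimes\cE(x_1,k)$ is $\e$-locking, then $\e\ge1-2^{-n}$, whatever the key length.
\end{proposition}
\begin{proof}
Let $\ket\Phi$ be the normalized sum of the vectors $\ket v\ket v$ over the computational basis of $A\otimes B$. Since $U_kU_k^{\mathsf T}=I$, we have $(U_k\otimes U_k)\ket\Phi=\ket\Phi$. The outcome $\proj\Phi$ therefore has positive probability and occurs only when $X_0=X_1$. Under the uniform distribution, this event has probability $2^{-n}$.
\end{proof}

\end{document}
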